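# Sample Complexity and a Statistical Query Gap for Random Pauli Tomography With Sparse Disturbance

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how many uniformly random Pauli expectation values are needed to estimate a μ-incoherent, rank-r density matrix of dimension d when s of its entries are disturbed. The disturbance is fixed before the observables are drawn and occupies at most a fraction c/(μr) of each row and column. Its positions and magnitudes are otherwise arbitrary. For μr ≤ d/log²d and s ≤ cd²/(μr), with r and μ powers of two, we prove that the answer at constant relative error is rd + μrs, up to logarithmic factors. We give an estimator running in time polynomial in d that uses d(r²s)^{1/3} further measurements, again up to logarithmic factors. When this term dominates, every statistical query algorithm that improves on it by a power of d needs d^{Ω(log d)} queries. For pure states with bounded μ and s = d, the two thresholds are d and d^{4/3}. In the same setting, the standard robust principal component analysis program can miss the true state with as many as cd^{3/2} measurements.**

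***Index Terms*—Pauli measurements, quantum state estimation (QSE), robust principal component analysis (RPCA), statistical queries.**

## I. Introduction

Quantum state estimation (QSE) reconstructs the $d\times d$ density matrix $\rho$ of $n$ qubits, $d=2^n$, from measured data. If $\rho$ has rank $r$, then $rd\,\mathrm{polylog}\,d$ random Pauli expectation values determine it, and a convex program finds it [1]–[3].

Li and Cong [4] and Zhang, Cong, Ling, and Li [5] studied the case in which the measurements act on $\rho+S$, where $S$ has $s$ nonzero entries. The inexact alternating direction method of multipliers (I-ADMM) of [5] provably converges to a solution of a robust principal component analysis (RPCA) program. That theorem does not say when the solution is the true state, or how many measurements the disturbance costs.

For other measurement models the cost is known. Fully observed matrices were treated in [6] and [7]. Wright *et al.* [8] proved that $\mathcal O((rd+s)\log^2d)$ Gaussian measurements suffice for a randomly supported disturbance. Tanner and Vary [9] obtained $\mathcal O((rd+s)\log(d^2/s))$ for arbitrary supports, sufficiently incoherent matrices, and operators with Gaussian-type concentration. Both bounds are close to the number of parameters, and both are attained by convex programming. Ma and Shang [10] considered Pauli measurements with corruption that is sparse in the data vector. This does not cover a sparse $S$, because $d$ entries can change every Pauli value.

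We show that Pauli measurements behave differently from Gaussian ones. Under the usual incoherence and row and column conditions, stated in Section II, the problem is governed by
$$m_{\rm inf}=rd+\mu rs,\qquad m_{\rm eff}=m_{\rm inf}+d\,(r^2s)^{1/3}.\tag{1}$$
Up to logarithmic factors, and in the parameter range of Section IV, $m_{\rm inf}$ measurements are necessary and sufficient. Rank and sparsity therefore multiply. A new semidefinite estimator succeeds with about $m_{\rm eff}$ measurements, and a statistical query (SQ) lower bound matches the last term of (1) in all of $d$, $r$, and $s$. The SQ bound is unconditional, but it concerns a restricted class of algorithms. We also prove that the program solved in [5] is polynomially less sample efficient than the new estimator at high accuracy.

A planted clique barrier for fully observed RPCA at growing rank appears in [11]. SQ and low-degree bounds for learning from measurements of individual copies of a state appear in [12] and [13]. The gap found here occurs for pure states and exact expectation values, and it excludes SQ algorithms with $\mathrm{poly}(2^n)$ queries. We use the SQ model of [14], and our hard instances resemble the noisy subspaces of [15]. The estimator borrows moment relaxations from robust regression [16], realignment of a moment matrix from [17] and [18], and fresh samples and row clipping from matrix completion [19].

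Section II gives the model, and Section III constructs the estimator. Section IV states the main results. Section V compares them with the RPCA program, and Section VI concludes. The proofs are in the Appendix.

*Notations:* $\|\cdot\|$ is the Euclidean or operator norm. The symbols $\|\cdot\|_*$, $\|\cdot\|_F$, and $\|\cdot\|_1$ denote the nuclear, Frobenius, and entrywise $\ell_1$ norms, and $\langle M,M'\rangle=\mathrm{tr}(M^{\rm H}M')$. The vectors $e_x$ form the standard basis. The letters $C,c$ denote positive absolute constants that may change between occurrences. Throughout, $d$ exceeds a suitable absolute constant.

## II. QSE With an Arbitrary Sparse Disturbance

Index rows and columns by $G=\mathbb F_2^n$, and put $\chi_b(x)=(-1)^{b\cdot x}$. The *stripe* $a\in G$ of a matrix $M$ is the vector $M_a(x)=M_{x+a,x}$. Each stripe meets each row and each column once.

Let $W_{a,b}$ be the unitary matrix whose stripe $a$ is $\chi_b$ and whose other stripes vanish. Up to known phases, these are the Pauli operators. The Pauli coefficients of $M$ are
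$$\widehat M(a,b)=\langle W_{a,b},M\rangle=\sum_x\chi_b(x)M_a(x).$$
As in [3], the *labels* $(a_i,b_i)$ are independent and uniform on $G^2$. We observe the labels and
$$y_i=\widehat\rho(a_i,b_i)+\widehat S(a_i,b_i)+\zeta_i,\qquad i=1,\dots,m.\tag{2}$$
The triples $(a_i,b_i,\zeta_i)$ are independent. All lower bounds have $\zeta_i=0$.

Let $\mu\ge1$, $\nu=\mu r\le d$, and $1\le s\le d^2$. Fix a small absolute constant $\delta\le1/10$, determined in Appendix A. A pair $(\rho,S)$ is *admissible* if the following hold.

1) The range of the density matrix $\rho$ lies in a subspace of dimension at most $r$ whose orthogonal projector $P$ satisfies $\|Pe_x\|^2\le\nu/d$ for all $x$.
2) The matrix $S\in\mathbb C^{d\times d}$ has at most $s$ nonzero entries, and at most $\delta^2d/\nu$ in any row or column.

The pair is fixed before the labels are drawn, and the estimator knows $r,\mu,s$. The goal is to estimate $\rho$. In general $S$ is not identifiable, since a stripe may contain more disturbed entries than measurements.

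## III. The Estimator

The estimator halves an error bound in each round. The normalized error stays in the set $\mathcal K$ of matrices $E$ such that
$$\|E\|_F\le1,\qquad\|E\|_*\le\sqrt r,\qquad|E_{xx'}|^2\le\alpha_x+\alpha_{x'}$$
for some $\alpha\ge0$ with $\sum_x\alpha_x\le\nu/d$.

There are a convex and a nonconvex version. They use, respectively,
$$k=\Big\lceil\frac{\nu s}{\delta^2d}+(r^2s\log d)^{1/3}\Big\rceil\quad\text{and}\quad k=\Big\lceil\frac{\nu s}{\delta^2d}+r\log^6d\Big\rceil.\tag{3}$$
In both versions, set
$$K=k/\delta^2,\quad k'=\lceil2K\log(1/\delta)\rceil,\quad N=13k+k',\quad q=\lceil C_\delta(k\log^4d+r\log d)\rceil,$$
where $C_\delta$ is sufficiently large in terms of $\delta$.

### A. From Measurements to Probes

A *batch* consists of $q$ unused measurements from each stripe. Let $A_a\in\mathbb R^{q\times d}$ have the rows $\chi_{b_i}/\sqrt q$ sampled in stripe $a$. In round $t$, subtract the coefficients of the current estimate $\rho^t$ from the data and multiply by $2^t/\sqrt q$. This gives
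$$y_a=A_a(E_a+2^tS_a)+\xi_a,\qquad E=2^t(\rho-\rho^t),\tag{4}$$
where $\xi_a$ is the rescaled noise.

Apply orthogonal matching pursuit to each stripe. Starting from $J_a=\emptyset$, it maintains the least-squares fit $h_a$ supported on $J_a$ and the residual $z_a=y_a-A_ah_a$. Each step adds to $J_a$ an index maximizing $|A_a^{\rm H}z_a|$. Run $12k$ steps. Then run at most $k'$ more, stopping as soon as
$$\|A_a^{\rm H}z_a\|_\infty\le\|z_a\|/\sqrt K.\tag{5}$$

The output is a list of *probes* $(v_j,t_j)$, each of which proposes the equation $\langle v_j,E\rangle\approx t_j$.

1) Each $x\in J_a$ gives an *entry probe* with $v_j=e_{x+a}e_x^{\rm H}$ and $t_j=h_a(x)$.
2) If (5) holds and $z_a\ne0$, there is one *stripe probe*. Its matrix is supported on stripe $a$, where it equals $A_a^{\rm H}z_a/\|z_a\|$, and $t_j=\|z_a\|$.

Some of the proposed equations are arbitrarily wrong.

### B. The Optimization Problem

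Let $\mathcal R$ be the permutation of the entries of a $d^2\times d^2$ matrix that sends $\mathrm{vec}(D)\mathrm{vec}(D)^{\rm H}$ to $D\otimes D^{\rm H}$. A triple $(D,X,\alpha)$ is *feasible* if
$$\begin{gathered}
X\succeq\mathrm{vec}(D)\mathrm{vec}(D)^{\rm H},\quad\mathrm{tr}X\le1,\quad\|\mathcal RX\|_*\le r,\quad\|D\|_*\le\sqrt r,\\
X_{xx',xx'}\le\alpha_x+\alpha_{x'},\quad\alpha\ge0,\quad\sum_x\alpha_x\le\nu/d,\\
\sum_a\|A_aD_a\|^2\le100,\qquad N\sum_a\|(A_a^{\rm H}A_a-I)D_a\|_\infty^2\le\delta^2.
\end{gathered}\tag{6}$$
Write $\ell_j=\langle v_j,D\rangle$ and $p_j=\mathrm{vec}(v_j)^{\rm H}X\,\mathrm{vec}(v_j)$. Over (6), we maximize
$$\Phi(D,X)=\sum_j\min\big\{3p_j,\ |t_j|^2+2\,\mathrm{Re}(\bar t_j\ell_j)\big\}-\|D\|_F^2\tag{7}$$
to additive accuracy $\delta$. Since $p_j\ge|\ell_j|^2$, the $j$th summand lies in $[-p_j,3p_j]$ whatever the value of $t_j$. This limits the influence of the wrong probes.

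The objective is concave, and the problem is a semidefinite program. Its feasible set is bounded and contains a ball of radius $d^{-\mathcal O(1)}$. It can therefore be solved in time polynomial in $d$ and the bit length of the data. The nonconvex version adds the constraint $X=\mathrm{vec}(D)\mathrm{vec}(D)^{\rm H}$.

**Algorithm 1**

**Require:** Accuracy $\varepsilon$. Set $\rho^0=0$, $T=\lceil\log_2(1/\varepsilon)\rceil$, and $L=\lceil C\log d\rceil$.

1. **For** $t=0,\dots,T-1$ **Do**
2. Form the probes and solve (7) on each of $L$ new batches.
3. Among the $L$ answers, choose as $D$ the center of a smallest Frobenius ball containing more than half of them.
4. Compute the rank-$r$ truncated singular value decomposition $V_1\Sigma V_2^{\rm H}$ of $\rho^t+2^{-t}D$.
5. Find $V$ minimizing $\|(V-V_2)\Sigma\|_F$ subject to all rows of $V$ having norm at most $\sqrt{\nu/d}$.
6. Set $\rho^{t+1}=V_1\Sigma V^{\rm H}$.
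7. **End For**
8. Return the Frobenius projection $\rho^{\rm out}$ of $\rho^T$ onto the density matrices.

## IV. Main Results

*Theorem 1:* Let $(\rho,S)$ be admissible, $2^{-d}\le\varepsilon\le1/2$, and $|\zeta_i|\le\delta\varepsilon/\sqrt d$. With probability at least $1-1/d$, Algorithm 1 satisfies $\|\rho^{\rm out}-\rho\|_F\le\varepsilon$ in each of the following cases.

1) The convex, polynomial-time version is used, and $m\ge C\,m_{\rm eff}\log^6d\,\log(1/\varepsilon)$.
2) The nonconvex version is used, and $m\ge C\,m_{\rm inf}\log^{11}d\,\log(1/\varepsilon)$.

*Proof:* See Appendix A. ■

Neither bound depends on the condition number of $\rho$ or on the magnitude of $S$.

Call an estimate *accurate* if its Frobenius error is at most $\|\rho\|_F/2$. Theorem 1 gives an accurate estimate when $\varepsilon=1/(2\sqrt r)$. For the next two theorems, assume that
$$r\text{ and }\mu\text{ are powers of two},\qquad\nu\le d/\log^2d,\qquad s\le\delta^2d^2/(6\nu).\tag{8}$$

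*Theorem 2:* Assume (8). If $m\le c(rd+\mu rs/\log^2d)$, then no estimator is accurate with probability at least $2/3$ for every admissible pair of real matrices.

*Proof:* See Appendix B. ■

An SQ algorithm accesses the distribution of one observation $(a,b,y)$ through the oracle $\mathrm{VSTAT}(m)$ of [14]. It adaptively submits functions $\phi(a,b,y)\in[0,1]$. If $p=\mathbb E\phi$, the oracle may return any number within $\max\{1/m,\sqrt{p(1-p)/m}\}$ of $p$. This is the precision of an average over $m$ observations. Computation between queries is unrestricted.

*Theorem 3:* Assume (8) and $rs^2\le d^3$. Let $R\ge C$ and $m\le d(r^2s)^{1/3}/(2R)$. Suppose that a randomized algorithm is accurate with probability at least $2/3$ for every admissible pair of real matrices and every valid $\mathrm{VSTAT}(m)$ oracle. Then it makes at least $\exp(c\log^2R)$ queries.

*Proof:* See Appendix C. ■

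For $R=d^\gamma$ with fixed $\gamma>0$, this is $d^{\Omega(\log d)}$ queries. If $rs^2>d^3$, then $m_{\rm eff}\le2m_{\rm inf}$ and there is no gap.

*Remark 1:* The cube root has a heuristic explanation. Put $\bar q=m/d$. A rank-$r$ stabilizer state produces about $\bar q/r$ nonzero observations, and their observables commute. A disturbance on a subgroup of $\bar q$ entries produces about one false nonzero observation, so $s$ entries produce $s/\bar q$ decoys. As with a planted clique, the commuting set becomes spectrally visible when $\bar q/r\approx\sqrt{s/\bar q}$.

## V. Comparison With the RPCA Estimator

The program solved by I-ADMM minimizes $\|\rho'\|_*+\gamma\|S'\|_1$ over density matrices $\rho'$ and disturbances $S'$ that reproduce the data. Since $\|\rho'\|_*=1$, every $\gamma>0$ gives the problem
$$\min_{\rho'}F(\rho'),\qquad F(\rho')=\min\big\{\|S'\|_1:\ \widehat{\rho'}(a_i,b_i)+\widehat{S'}(a_i,b_i)=y_i\ \ \forall i\big\}.\tag{9}$$
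The next result holds whether $S'$ ranges over real or complex matrices.

*Theorem 4:* Let $\rho=|+\rangle\langle+|^{\otimes n}$, so that $r=\mu=1$. Let $s\le cd^2$ and $Cd\le m\le cd\sqrt s$. There is a fixed real $S$ such that $(\rho,S)$ is admissible, $S$ has at most $C(s/d+\log d)$ nonzero entries per row and column, and the following holds. With probability at least $0.9$, every solution $\rho^\star$ of (9) satisfies $\|\rho^\star-\rho\|_F\ge m/d^2$.

*Proof:* See Appendix D. ■

Table I specializes the results to $r=\mu=1$ and $s=d$. The target error is $1/d$, and logarithmic factors are omitted.

**TABLE I**

| Method | Number of random Pauli measurements |
|---|---|
| Best unrestricted estimator | $d$ is necessary and sufficient |
| Algorithm 1, convex version | $d^{4/3}$ is sufficient |
| Any SQ algorithm with $\mathrm{poly}(d)$ queries | $d^{4/3-o(1)}$ is necessary (VSTAT parameter) |
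| Program (9) | $d^{3/2}$ is necessary |

## VI. Conclusion

In the range (8), the number of random Pauli measurements needed for admissible pairs is $rd+\mu rs$ up to logarithmic factors. A polynomial-time estimator pays the additional term $d(r^2s)^{1/3}$, and SQ algorithms with polynomially many queries cannot reduce its exponents.

Algorithm 1 uses a $d^2\times d^2$ matrix variable, so it establishes polynomial complexity rather than practical speed. It remains open to remove the factor $\log(1/\varepsilon)$ and to derive the gap from a standard hardness assumption.

## Appendix A: Proof of Theorem 1

We use four published results.

**(F1)** A matrix of $q\ge C\delta^{-2}N\log^4d$ independent uniform rows $\chi_b/\sqrt q$ has restricted isometry constant $\delta_N\le\delta$ with probability at least $1-d^{-\log^3d}$ [20, Th. 12.31]. For $N>d$, read $\delta_N=\delta_d$.

**(F2)** If $\delta_{13k}\le1/10$ and $y=Au+e$ with $u$ being $k$-sparse, then $12k$ steps of orthogonal matching pursuit leave a residual of norm at most $C\|e\|$ [21], [20, Prop. 6.24].

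**(F3)** Independent random matrices $M_i$ of dimension at most $d^2$ satisfy
$$\mathbb E\Big\|\sum_i(M_i-\mathbb EM_i)\Big\|\le C\Big(\log d\sum_i\mathbb E\|M_i\|^2\Big)^{1/2}.$$
This follows from symmetrization and [22, Th. 4.1.1].

**(F4)** For Hermitian $Q$, let $\|Q\|_{(r)}$ be the supremum of $|\mathrm{vec}(M)^{\rm H}Q\,\mathrm{vec}(M)|$ over $\|M\|_F\le1$ and $\|M\|_*\le\sqrt r\|M\|_F$. Let $Q_i=\mathrm{vec}(v_i)\mathrm{vec}(v_i)^{\rm H}$ for $d$ fixed matrices with $\|v_i\|\le\lambda$. For independent uniform signs $\epsilon_i$, [3, Lemma 3.1] gives
$$\mathbb E\Big\|\sum_i\epsilon_iQ_i\Big\|_{(r)}\le C\lambda\sqrt r\log^3d\,\Big\|\sum_iQ_i\Big\|_{(r)}^{1/2}.$$

The proof has five steps. The first four show that, for a fixed $E\in\mathcal K$, one batch gives $\|D-E\|_F\le1/42$ with probability at least $0.9$. The fifth iterates this statement. In Steps 1–4, the constants $C$ do not depend on $\delta$. Since $2^{-t}\ge\varepsilon$, the noise in (4) satisfies $\sum_a\|\xi_a\|^2\le\delta^2$.

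Let $\Gamma_a=\operatorname{supp}S_a$, and let $B=\{a:|\Gamma_a|>k\}$. This set is deterministic, and $|B|\le s/k\le\delta^2d/\nu$. A probe is *bad* if it comes from a stripe in $B$, or if it is an entry probe located in the support of $S$. All other probes are *good*.

*Step 1 (The true error is feasible):* We have
$$A_a^{\rm H}A_aE_a=\frac1q\sum_i\widehat E(a,b_i)\chi_{b_i}.$$
This vector has mean $E_a$, and $\mathbb E|\widehat E(a,b_i)|^2=\|E_a\|^2$. Hence $\mathbb E\sum_a\|A_aE_a\|^2\le1$. Symmetrization and Hoeffding's inequality give
$$\mathbb E\|(A_a^{\rm H}A_a-I)E_a\|_\infty^2\le C\|E_a\|^2\log d/q.$$
Let $Z$ have stripes $Z_a=(A_a^{\rm H}A_a-I)E_a$ for $a\notin B$, and zero otherwise. Applying (F3) to the matrices $\widehat E(a,b_i)W_{a,b_i}/q$ gives $\mathbb E\|Z\|\le C\sqrt{\log d/q}$.

By Markov's inequality and (F1), the following hold together with probability at least $0.95$:

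- every $A_a$ has $\delta_N\le\delta$;
- $\|Z\|\le\delta/\sqrt r$;
- $E$ satisfies the last line of (6).

Put $X_E=\mathrm{vec}(E)\mathrm{vec}(E)^{\rm H}$. Then $\|\mathcal RX_E\|_*=\|E\|_*^2\le r$, so $(E,X_E)$ is feasible with the vector $\alpha$ from the definition of $\mathcal K$.

*Step 2 (The bad probes have little weight):* We show that, with probability at least $0.99$,
$$\sum_{j\ {\rm bad}}p_j\le C\delta\quad\text{for every feasible triple.}\tag{10}$$
If a set $\Lambda$ has at most $\delta^2d/\nu$ positions in each row and column, the second line of (6) gives
$$\sum_{(x,x')\in\Lambda}X_{xx',xx'}\le2\delta^2.\tag{11}$$
This applies to the support of $S$ and to the union of the stripes in $B$. The bad entry probes therefore contribute at most $4\delta^2$.

For $a\in B$, let $v^a$ be the matrix of its stripe probe, or zero if there is none. These matrices are independent, because each depends only on the data of its own stripe. A matrix supported on one stripe has operator norm equal to its largest entry in modulus. Thus (5) gives $\|v^a\|\le K^{-1/2}$.

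Put $Q=\sum_{a\in B}\mathrm{vec}(v^a)\mathrm{vec}(v^a)^{\rm H}$. The bad stripe probes contribute $\langle Q,X\rangle$. For each fixed $M$,
$$\mathbb E|\langle v^a,M\rangle|^2\le\mathbb E\|A_aM_a\|^2=\|M_a\|^2.$$
So $\mathbb EQ$ is dominated by the coordinate projector onto the stripes in $B$. Since $X\succeq0$, (11) gives $\langle\mathbb EQ,X\rangle\le2\delta^2$.

Consider the convex version. The map $\mathcal R$ preserves inner products, so
$$|\langle Q-\mathbb EQ,X\rangle|\le r\,\|\mathcal R(Q-\mathbb EQ)\|.$$
The matrix $\mathcal RQ$ is a sum of independent matrices $v^a\otimes(v^a)^{\rm H}$ of norm at most $1/K$. By (F3) and (3),
$$r\,\mathbb E\|\mathcal R(Q-\mathbb EQ)\|\le\frac{Cr\sqrt{|B|\log d}}K\le C\delta^2\sqrt{\frac{r^2s\log d}{k^3}}\le C\delta^2.$$
Markov's inequality proves (10).

For the nonconvex version, let $\omega=\mathbb E\|Q-\mathbb EQ\|_{(2r)}$. Symmetrization, (F4), and $\mathbb EQ\preceq I$ give
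$$\omega\le C\sqrt{r/K}\,\log^3d\,\sqrt{1+\omega}\le C\delta\sqrt{1+\omega},$$
so $\omega\le C\delta$. Split a feasible $D$ into blocks $D^{(i)}$ of $r$ consecutive singular values in decreasing order. Then
$$\sum_i\|D^{(i)}\|_F\le\|D\|_F+\|D\|_*/\sqrt r\le2.$$
The span of any two blocks consists of matrices of rank at most $2r$. On that span, the Hermitian form $Q-\mathbb EQ$ has norm at most $\|Q-\mathbb EQ\|_{(2r)}$. Hence $|\langle Q-\mathbb EQ,X\rangle|\le4\|Q-\mathbb EQ\|_{(2r)}$, and Markov's inequality again proves (10).

*Step 3 (The good probes represent $E$):* Let $Y=\sum_{j\ {\rm good}}t_jv_j$. On the event of Step 1, we show that
$$\sum_{j\ {\rm good}}|t_j-\langle v_j,E\rangle|^2\le C\delta^2,\qquad|\langle Y-E,D\rangle|\le C\delta\ \text{ for all feasible }D.\tag{12}$$
In this step, sums over $a$ run over $a\notin B$.

Put $g_a=\|A_aE_a\|+\|\xi_a\|$, so that $\sum_ag_a^2\le C$. By (F2), $\|z_a\|\le Cg_a$ from step $12k$ onward. The columns of $A_a$ have unit norm, so a step taken while (5) fails multiplies $\|z_a\|^2$ by at most $1-1/K$. Consequently, a stripe without a stripe probe has $\|z_a\|\le C\delta g_a$.

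The vector $w_a=h_a-2^tS_a$ is supported on $I_a=J_a\cup\Gamma_a$, where $|I_a|\le N$. It satisfies
$$A_aE_a+\xi_a=A_aw_a+z_a.\tag{13}$$
Restricted isometry gives $\|w_a\|\le Cg_a$.

The vector $A_a^{\rm H}z_a$ vanishes on $J_a$. If stripe $a$ has a stripe probe, (5) and $|\Gamma_a|\le k$ therefore imply
$$\|(A_a^{\rm H}z_a)|_{I_a}\|\le\delta\|z_a\|.\tag{14}$$
Otherwise this norm is at most $2\|z_a\|$. In both cases it is at most $C\delta g_a$. Apply $A_a^{\rm H}$ to (13) and restrict to $I_a$ to obtain
$$\|w_a-E_a|_{I_a}\|\le C\delta g_a+2\|\xi_a\|+\sqrt N\|Z_a\|_\infty.$$
The squares of the right-hand side sum to at most $C\delta^2$.

Let $u_a=w_a|_{J_a\setminus\Gamma_a}$, which is the vector of values of the good entry probes. By (11) for $X_E$, we have $\sum_a\|E_a|_{\Gamma_a}\|^2\le2\delta^2$. Hence
$$\sum_a\|u_a-E_a|_{J_a\setminus\Gamma_a}\|^2\le C\delta^2,\qquad\sum_a\|u_a-w_a\|^2\le C\delta^2.\tag{15}$$
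For the stripe probe of $a$, (13) and (14) give
$$|t_j-\langle v_j,E\rangle|=\frac{|\langle A_a^{\rm H}z_a,w_a\rangle-\langle z_a,\xi_a\rangle|}{\|z_a\|}\le\delta\|w_a\|+\|\xi_a\|.$$
Together with (15), this proves the first part of (12).

Let $z_a'=0$ if stripe $a$ has a stripe probe, and $z_a'=z_a$ otherwise. Then $Y_a=u_a+A_a^{\rm H}(z_a-z_a')$, and (13) yields
$$Y_a-E_a=Z_a+(u_a-w_a)-(A_a^{\rm H}A_a-I)w_a+A_a^{\rm H}(\xi_a-z_a').$$
Pair this identity with $D_a$ and sum over $a$. Each of the four terms contributes at most $C\delta$ in modulus.

- For the first, use $\|Z\|\,\|D\|_*\le\delta$.
- For the second, use (15) and $\|D\|_F\le1$.
- For the third, use $\|w_a\|_1\le\sqrt N\|w_a\|$ and the last constraint in (6).
- For the fourth, use $\sum_a\|\xi_a-z_a'\|^2\le C\delta^2$ and $\sum_a\|A_aD_a\|^2\le100$.

On the stripes in $B$, the matrix $Y$ vanishes, and $E$ has squared norm at most $2\delta^2$ by (11). This proves (12).

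*Step 4 (Comparison of objectives):* Define
$$\Psi(D)=\sum_{j\ {\rm good}}|t_j|^2+2\,\mathrm{Re}\langle Y,D\rangle-\|D\|_F^2.$$
In (7), bound the bad summands by their first argument and the good ones by their second. By (10), every feasible triple satisfies $\Phi(D,X)\le\Psi(D)+C\delta$.

At $(E,X_E)$, the bad summands total at least $-C\delta$. There $p_j=|\ell_j|^2$, so the two arguments of a good summand differ by at most $4|\ell_j||t_j-\ell_j|+|t_j-\ell_j|^2$. Moreover,
$$\sum_j|\ell_j|^2\le\|E\|_F^2+\sum_a\|A_aE_a\|^2\le101.$$
Thus (12) gives $\Phi(E,X_E)\ge\Psi(E)-C\delta$.

A $\delta$-approximate maximizer therefore has $\Psi(E)-\Psi(D)\le C\delta$. On the other hand,
$$\Psi(E)-\Psi(D)=\|D-E\|_F^2+2\,\mathrm{Re}\langle Y-E,E-D\rangle.$$
By (12), $\|D-E\|_F^2\le C\delta$. We fix $\delta$ so that this is at most $42^{-2}$.

*Step 5 (Iteration):* The hypotheses give $m\ge2dqLT$. By a Chernoff bound, each stripe receives at least $qLT$ measurements, except with total probability at most $1/(2d)$. Condition on the $a_i$. The batches are then independent and have uniform $b_i$.

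We prove by induction that $\rho-\rho^t\in2^{-t}\mathcal K$. This holds for $t=0$, since $\rho=P\rho$ gives $|\rho_{xx'}|^2\le(\nu/d)\|\rho e_{x'}\|^2$.

Condition on the rounds before $t$. Except with probability $d^{-3}$, more than half of the $L$ answers lie within $1/42$ of $E$. The ball chosen in line 3 then has radius at most $2/42$ and contains one of these answers. Hence $\rho^t+2^{-t}D$ is within $\beta=2^{-t}/14$ of $\rho$, and its truncation $M=V_1\Sigma V_2^{\rm H}$ is within $2\beta$.

The matrix $PV_2$ is feasible in line 5, with value $\|M(I-P)\|_F\le2\beta$. So $E'=\rho-\rho^{t+1}$ has $\|E'\|_F\le4\beta$ and $\|E'\|_*\le4\beta\sqrt{2r}$. Write
$$E'=PE'-UV^{\rm H},\qquad U=(I-P)V_1\Sigma,$$
where $\|U\|_F=\|(I-P)M\|_F\le2\beta$. Then $|E'_{xx'}|^2\le\alpha_x+\alpha_{x'}$ with
$$\alpha_x=\frac{2\nu}d\big(\|E'e_x\|^2+\|e_x^{\rm H}U\|^2\big),\qquad\sum_x\alpha_x\le40\beta^2\nu/d.$$
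Thus $E'\in7\beta\mathcal K=2^{-t-1}\mathcal K$.

There are at most $d$ rounds, and the final projection does not increase the error. This completes the proof.

## Appendix B: Proof of Theorem 2

We repeatedly use the following Chernoff bound. A sum of independent indicators with mean at most $u/6$ exceeds $u$ with probability at most $2^{-u}$.

*Step 1 (Two states):* Choose subgroups $H\le G_0\le G$ with $|G_0|=d/\mu$ and $|H|=d/\nu$. Define
$$\rho_a=\frac\mu d\,\mathbf 1_{G_0}\quad(a\in H),\qquad\rho_a=0\quad(a\notin H).\tag{16}$$
This is $1/r$ times the projector onto the span of the indicators of the $r$ cosets of $H$ in $G_0$. It satisfies the incoherence condition, and $\widehat\rho$ is the indicator of $H\times G_0^\perp$.

Take $\beta\notin H^\perp$ and set $\rho'=W_{0,\beta}\rho W_{0,\beta}$, so that $\rho'_a=\chi_\beta(a)\rho_a$. Then $\langle\rho,\rho'\rangle=0$, and no estimate is accurate for both states.

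Their coefficients differ at $d/(2r)$ labels. If $m\le rd/2$ and $S=0$, the two data distributions are within total variation distance $1/4$. The average success probability is then at most $5/8$.

*Step 2 (Masking the stripes):* In the remaining case, $d/2<m\le2c\nu s/\log^2d$. With probability $1-o(1)$, each stripe receives at most $q_0=C(m/d)\log d$ labels.

For each $a\in H$, draw $\lceil4q_0\log d\rceil$ independent uniform positions in stripe $a$, independently of the labels. For small $c$, this gives at most $s$ positions. Each row or column count is a sum of independent indicators with mean at most $s/d$. By (8) and the Chernoff bound, the support is admissible with probability $1-o(1)$.

Suppose that stripe $a$ has $q_a\le q_0$ distinct sampled characters. For uniform $x$, the vector $(\chi_b(x))_b\in\mathbb R^{q_a}$ has second moment $I$ and squared norm $q_a$. It therefore falls outside any fixed subspace of codimension $j$ with probability at least $j/q_a$. Each drawn position thus multiplies the expected codimension of the span by at most $1-1/q_0$. The vectors of the drawn positions span $\mathbb R^{q_a}$ except with probability $d^{-3}$.

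Place independent $\mathcal N(0,\sigma^2)$ values on the support. Condition on labels and positions for which all these spans are full. The values at the distinct sampled labels in $H\times G$ then form a nondegenerate Gaussian vector with covariance proportional to $\sigma^2$. The choice between $\rho$ and $\rho'$ shifts its mean by a fixed vector, and all other observations are zero.

As $\sigma\to\infty$, the conditional total variation distance tends to zero. For large $\sigma$, the average success probability over admissible pairs is therefore at most $1/2+o(1)$. This completes the proof.

## Appendix C: Proof of Theorem 3

The proof has three steps. We construct a random instance, show that a fixed query almost never separates it from a reference distribution, and then treat adaptive queries.

*Step 1 (The instance):* Fix $H\le G$ with $|H|=d/r$. Let $M\in\mathbb F_2^{n\times n}$ be a uniform symmetric matrix with zero diagonal, and let $f(x)=\sum_{i<j}M_{ij}x_ix_j$. Take the state (16) with $\mu=1$ and conjugate it by $\mathrm{diag}((-1)^{f(x)})$. Since $f(x+a)+f(x)=f(a)+x\cdot Ma$, the resulting state $\rho^M$ has
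$$\widehat{\rho^M}(a,b)=(-1)^{f(a)}\,\mathbf 1[a\in H,\ b=Ma].$$

Let $\kappa$ be the largest power of two not exceeding $(r^2s)^{1/3}$. Then $\kappa^2\le rd$ and $m\le d\kappa/R$. Fix a subgroup $\Lambda$ of size $\kappa$. Activate each stripe $a\in H$ independently with probability $\kappa^2/(10rd)$. On an active stripe, put
$$S_a=\sigma_a\kappa^{-1}\chi_{\beta_a}\mathbf 1_{x_a+\Lambda},$$
where $\sigma_a\in\{\pm1\}$ and $\beta_a,x_a\in G$ are independent and uniform. The other stripes are zero.

The expected support size is at most $s/10$. Markov's inequality and the Chernoff bound of Appendix B show that $(\rho^M,S)$ is admissible with probability at least $0.9-o(1)$.

On an active stripe, $\widehat S(a,\cdot)$ equals $\pm1$ on $\beta_a+\Lambda^\perp$ and zero elsewhere. So for $a\in H$, a given coefficient takes each of the values $\pm1$ with probability $\pi/2$, where $\pi=\kappa/(10rd)$. The *reference distribution* is the law of $(a,b,\widehat S(a,b))$ averaged over $S$.

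*Step 2 (One query):* Fix $\phi$. Let $p_0$ be its reference mean, and let $p$ be its mean under the instance. Replacing $\phi$ by $1-\phi$, we may assume that $p_0\le1/2$. Put $\tau=\max\{1/m,\sqrt{p_0/m}\}$. We claim that
$$\Pr_{M,S}\big(|p-p_0|>\tau/4\big)\le\exp(-c\log^2R).\tag{17}$$
Outside this event, $p_0$ is a valid answer. This is clear if $\tau=1/m$. Otherwise $\tau\le p_0$, so $3p_0/4\le p\le5/8$ and $p(1-p)\ge p_0/4$.

First, let $p_S$ be the mean of $\phi(a,b,\widehat S(a,b))$ for the given $S$. Its expectation is $p_0$. Up to an additive constant, $p_S$ is the sum of the independent variables
$$\theta_a=d^{-2}\sum_b\big[\phi(a,b,\widehat S(a,b))-\phi(a,b,0)\big],\qquad a\in H.$$
They satisfy $|\theta_a|\le1/(d\kappa)\le1/(Rm)\le\tau/R$. Since $\pi\le1-\pi$, we also have $\sum_a\mathbb E|\theta_a|\le p_0$. Their total variance is thus at most $\tau^2/R$. By Bernstein's inequality, $|p_S-p_0|\le\tau/8$ except with probability $2e^{-cR}$.

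Next, only the labels $(a,Ma)$ with $a\in H$ contribute to $p-p_S$. The number of them at which $\widehat S\ne0$ is binomial with mean $\pi d/r\le d/\kappa$. Since
$$d^2\tau\ge Rd/\kappa\ge R,\tag{18}$$
these labels contribute at most $\tau/16$, except with probability $2^{-R/16}$.

For the remaining labels, define
$$\psi(a,b)=\frac13\sum_{y\in\{0,\pm1\}}\phi(a,b,y),\qquad\psi_M=\frac1{|H|}\sum_{a\in H}\psi(a,Ma).$$
Their contribution is at most $3\psi_M/(rd)$. This is at most $\tau/16$ unless $\psi_M>\gamma:=rd\tau/48$. We may assume that $\gamma<1$.

Let $\bar\psi$ be the average of $\psi$ over $H\times G$. Then $p_0\ge\pi\bar\psi/r$, so
$$\gamma\ge\gamma^2\ge\frac{r^2d^2}{48^2}\cdot\frac{\pi\bar\psi}r\cdot\frac R{d\kappa}\ge cR\bar\psi.$$
Also $\gamma|H|\ge R/48$ by (18). Put $j=\lfloor\frac12\log_2R\rfloor$ and
$$\Xi=|H|^{-j}\sum_{a_1,\dots,a_j}\ \prod_{i=1}^j\psi(a_i,Ma_i),$$
where the sum is over linearly independent tuples in $H$. When the $a_i$ are chosen in turn, each choice excludes at most $2^j\le\gamma|H|/2$ elements. Thus $\psi_M>\gamma$ implies $\Xi\ge(\gamma/2)^j$.

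A uniform alternating form remains uniform after a change of basis. For linearly independent $a_i$, the tuple $(Ma_1,\dots,Ma_j)$ is therefore uniform on a subspace of $G^j$ of codimension $j(j+1)/2$. It follows that $\mathbb E\Xi\le2^{j(j+1)/2}\bar\psi^{\,j}$. By Markov's inequality,
$$\Pr(\psi_M>\gamma)\le\big(2^{(j+3)/2}\bar\psi/\gamma\big)^j\le(CR^{-3/4})^j\le\exp(-c\log^2R).$$
Adding the three contributions proves (17).

*Step 3 (Adaptive queries):* Let the oracle return $p_0$ whenever this is valid, and $p$ otherwise. Fix the random bits of the algorithm, and consider its run when every answer is $p_0$. The queries and the output of this run do not depend on $(M,S)$. If there are fewer than $\exp(c'\log^2R)$ queries, with $c'$ small, then (17) shows that the actual run coincides with it with probability at least $0.9$.

Suppose that a fixed output is accurate for both $\rho^M$ and $\rho^{M'}$. Then $\langle\rho^M,\rho^{M'}\rangle\ge\|\rho^M\|_F^2/2$, which forces $Ma=M'a$ for at least half of the $a\in H$. For independent $M,M'$, the expected fraction of such $a$ is at most $1/|H|+2/d=o(1)$. So a fixed output is accurate with probability $o(1)$.

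The average success probability is thus at most $0.1+o(1)$. The hypothesis makes it at least $\frac23(0.9-o(1))$, a contradiction.

## Appendix D: Proof of Theorem 4

*Step 1 (A competing state):* Let $w$ be the largest power of two with $3\cdot2^{12}w^2\le s$. Split the qubits so that $G=G_1\oplus G_2\oplus G_3$, with $|G_1|=2^{12}$ and $|G_2|=w$. Since $s\le cd^2$, we have $|G_3|\ge4$.

Let $\rho'$ be the pure product state with Bloch vector $(1,0,1)/\sqrt2$ on each qubit of $G_1$, state $|+\rangle$ on each qubit of $G_2$, and state $|0\rangle$ on each qubit of $G_3$. Its coefficients lie in $[0,1]$ and vanish outside
$$\Omega=(G_1\oplus G_2)\times G_2^\perp.$$
They do not depend on the $G_3$ component of $b$. Their sum is $\lambda d$, where $\lambda=((1+\sqrt2)/2)^{12}\in(9,10)$. The coefficients of $\rho$ are $\mathbf 1[b=0]$ and sum to $d$.

For each $a\in G_1\oplus G_2$, choose a two-dimensional subspace $T_a\le G_3$. Let $S_a=-1/w$ on $G_2+(T_a\setminus\{0\})$, and let all other entries of $S$ vanish. There are at most $s$ nonzero entries. For independent uniform $T_a$, each row or column count is a sum of independent indicators with mean at most $Cs/d$. We can therefore fix the $T_a$ so that all counts are at most $C(s/d+\log d)$. The pair $(\rho,S)$ is then admissible.

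The coefficients of $S$ vanish outside $\Omega$. On $\Omega$, they equal $-3$ when $b\perp T_a$ and $1$ otherwise. The first case covers one quarter of the $G_3$ components of $b$. Consequently,
$$|\widehat S-\widehat{\rho'}|=|\widehat S|-\widehat{\rho'}\operatorname{sign}\widehat S,\qquad\sum_{a,b}\widehat{\rho'}\operatorname{sign}\widehat S=\lambda d/2.\tag{19}$$

*Step 2 (Comparison of costs):* The real matrix $W_{a,b}/d$ has $\ell_1$ norm one. Its coefficient is one at $(a,b)$ and zero elsewhere. Also, $|\widehat{S'}(a,b)|\le\|S'_a\|_1$ for every $S'$. Hence
$$F(\rho')\le\sum_i\big|\widehat\rho+\widehat S-\widehat{\rho'}\big|(a_i,b_i),\qquad F(\rho)\ge\sum_a\max_{i:\,a_i=a}|\widehat S(a_i,b_i)|.$$
Let $N_c$ count the observations in $\Omega$ that share their stripe with another observation in $\Omega$. By (19),
$$F(\rho')-F(\rho)\le\sum_i\big(\widehat\rho-\widehat{\rho'}\operatorname{sign}\widehat S\big)(a_i,b_i)+3N_c.$$
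Put $\bar q=m/d$. The sum has mean $(1-\lambda/2)\bar q\le-3\bar q$ and variance at most $22\bar q$. Moreover, $\mathbb EN_c\le2^{12}\bar q^{\,2}/w$. Since $C\le\bar q\le c\sqrt s$, the inequalities of Chebyshev and Markov give $F(\rho')\le F(\rho)-\bar q$ with probability at least $0.9$.

Let $(\rho^\star,S^\star)$ solve (9). The data are real, so $S^\star+\rho^\star-\rho$ and its real part are both feasible disturbances for $\rho$. Therefore
$$F(\rho)\le F(\rho^\star)+d\|\rho^\star-\rho\|_F\le F(\rho)-\bar q+d\|\rho^\star-\rho\|_F.$$
This gives $\|\rho^\star-\rho\|_F\ge m/d^2$ and completes the proof.
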